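\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb}

\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\e}[1]{Eq.~(\ref{#1})}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{Why do rate and CV determine the white-noise input of perfect, leaky, and quadratic integrate \& fire neurons?\\ A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An integrate \& fire neuron driven by white Gaussian noise has two input
parameters, the mean $\mu$ and the noise intensity $D>0$. Vilela and Lindner
asked whether these are fixed by the firing rate and the coefficient of
variation (CV) of the interspike interval. They answered yes for the perfect
model (with $\mu>0$), the leaky model, and the quadratic model (with reset and
threshold at infinity). Their argument follows contour lines in the parameter
plane and, for the quadratic model, assumes a monotonicity property of the CV
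that was supported by numerical evaluation and limit cases. Here we give a
short and complete proof for the same three models, starting from the classical
recursion for first-passage moments. For the leaky model, a substitution turns
the variance into the integral of an increasing function over a window whose
length is the mean. For the quadratic model, the squared CV is the probability
that two independent random intervals overlap, and its monotonicity can be read
off from this probability.
\end{abstract}

\section{Introduction}

Integrate \& fire (IF) neurons with white-noise input are among the simplest
models of irregular spiking \citep{Bur06}. The perfect (PIF), leaky (LIF), and
quadratic (QIF) versions are commonly matched to data, or to one another,
through two numbers: the firing rate and the coefficient of variation (CV) of
the interspike interval (ISI). For instance, \citet{InoSat95} estimate the input
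of an LIF from the first two ISI moments, and \citet{VilLin09b} compare the
three models at equal rate and CV. Such procedures are unambiguous only if
different inputs never produce the same two numbers.

This uniqueness is the main result of \citet{VilLin09a}, whose proof is the only
one known to us. The PIF is solved there by explicit inversion. For the LIF, the
authors construct the contour lines of the rate by the implicit function
theorem, use the limits $\mu\to\pm\infty$ to show that each is a single curve,
and compute the derivative of the ISI variance along these curves. The sign of
that derivative follows from two inequalities for the complementary error
function. For the QIF, they differentiate the mean ISI along the contour lines
of the CV. This requires the CV to be monotonic in the noise intensity at
$\mu=\pm1$, a property they take as given on the basis of the limit cases and
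numerical integration of \citet{LinLon03}. By scaling, this property is
essentially the uniqueness statement itself, so a complete proof has to
establish it. Later work on the same passage problem includes sharp tail
estimates \citep{GiaMer15} and an approximation of the whole distribution in
which the variance is computed numerically \citep{HatSet21}. We have not found a
proof of the monotonicity in the literature.

The proof below needs no contour lines, no derivatives with respect to the
parameters, and no limit cases or numerical input. For the LIF it rests on the
fact that a running average of an increasing function is increasing. The two
monotonicity statements involved are equivalent to the two inequalities of
\citet[Appendix A]{VilLin09a}, and the idea of comparing variances at a fixed
mean is also from that paper, where it is attributed to J.~Br\"ocker. The
simplification is that one substitution replaces the construction and
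differentiation of the contour lines. For the QIF we express $CV^2$ as an
overlap probability. This representation appears to be new, and it proves the
property that was previously assumed.

Sec.~\ref{sec:models} contains the models, the precise statement, and the moment
formulas. Secs.~\ref{sec:pif}--\ref{sec:qif} treat the models one at a time,
first writing rate and CV in a suitable form and then deducing uniqueness.
Sec.~\ref{sec:conc} discusses the scope of the argument.

\section{Integrate \& fire models}\label{sec:models}

\subsection{The models and their first-passage problem}

In nondimensional form the voltage obeys
\begin{equation}
\dot v=f(v)+\mu+\sqrt{2D}\,\xi(t),\qquad D>0,
\label{if}
\end{equation}
where $\xi$ is centered white Gaussian noise with
$\lr{\xi(t)\xi(t')}=\delta(t-t')$. The ISI $T$ is the first-passage time from
the reset $v_r$ to the threshold $v_{th}$. The three models are
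\[
\begin{array}{llll}
\mbox{PIF:} & f(v)=0,   & \mu>0,             & -\infty<v_r<v_{th}<\infty,\\[2pt]
\mbox{LIF:} & f(v)=-v,  & \mu\in\mathbb{R},  & -\infty<v_r<v_{th}<\infty,\\[2pt]
\mbox{QIF:} & f(v)=v^2, & \mu\in\mathbb{R},  & v_r=-\infty,\quad v_{th}=\infty.
\end{array}
\]
Reset and threshold are fixed and known. For the PIF and LIF we write
$L=v_{th}-v_r$. For the QIF, the infinite values are understood as limits of
finite ones.

\subsection{Measures and statement of the result}

With $\lr{\Delta T^2}=\lr{T^2}-\lr{T}^2$, the rate and the CV are
\[
r=\frac{1}{\lr{T}},\qquad CV=\frac{\sqrt{\lr{\Delta T^2}}}{\lr{T}}.
\]

\medskip\noindent
{\bf Theorem.} {\em For each of the three models above, the map
$(\mu,D)\mapsto(r,CV)$ is one-to-one. Moreover, of two parameter pairs with the
same rate, the one with the larger $D$ has the larger CV.}

\subsection{General form of the mean and the variance}

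In each model we will rescale \e{if} to
\begin{equation}
\dot x=-U'(x)+\sqrt2\,\xi(t),
\label{unit}
\end{equation}
where $U$ is a polynomial with $U(x)\to+\infty$ as $x\to-\infty$. Let $m_n(x)$
be the $n$th moment of the passage time from $x$ to a threshold $b\ge x$. The
one result we quote is the classical recursion \citep{PonAnd33,Sie51}
\begin{equation}
m_0=1,\qquad
m_n(x)=n\int_x^b dy\,e^{U(y)}\int_{-\infty}^y dz\,e^{-U(z)}\,m_{n-1}(z).
\label{rec}
\end{equation}
Define
\begin{equation}
g(x)=e^{U(x)}\int_{-\infty}^x dz\,e^{-U(z)},\qquad
h(x)=2e^{U(x)}\int_{-\infty}^x dy\,e^{-U(y)}g(y)^2 .
\label{gh}
\end{equation}
Then \e{rec} gives $m_1'=-g$ and
\begin{align*}
-(m_2-m_1^2)'(x)
&=2e^{U(x)}\int_{-\infty}^x dz\,e^{-U(z)}\,[m_1(z)-m_1(x)]\\
&=2e^{U(x)}\int_{-\infty}^x dz\,e^{-U(z)}\int_z^x dy\,g(y)=h(x),
\end{align*}
where the last step exchanges the two integrations. Both moments vanish at
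$x=b$, so the passage from $a$ to $b$ has
\begin{equation}
\mbox{mean}=\int_a^b g(x)\,dx,\qquad \mbox{variance}=\int_a^b h(x)\,dx .
\label{mv}
\end{equation}
This form of the variance is well known \citep[see, e.g.,][]{LinLSG02}. All
integrands in Eqs.~(\ref{gh}) and (\ref{mv}) are positive, so integrations may be
reordered freely and \e{mv} passes to the limit $a\to-\infty$, $b\to\infty$.

\section{Perfect integrate \& fire neuron}\label{sec:pif}

For $x=v/\sqrt D$ we have $U(x)=-\mu x/\sqrt D$ and $b-a=L/\sqrt D$. Thus
$g=\sqrt D/\mu$ and $h=2g^3$ are constant, and \e{mv} gives $\lr{T}=L/\mu$ and
$\lr{\Delta T^2}=2DL/\mu^3$. As in \citet{VilLin09a}, solving for the input
yields
\[
\mu=rL,\qquad D=\tfrac12\, rL^2\,CV^2,
\]
which proves the theorem for the PIF.

\section{Leaky integrate \& fire neuron}\label{sec:lif}

\subsection{Rate and CV in terms of two increasing functions for the LIF}

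The variable $x=(v-\mu)/\sqrt D$ obeys \e{unit} with $U(x)=x^2/2$. The input now
enters only through the endpoints $a=(v_r-\mu)/\sqrt D$ and
$b=(v_{th}-\mu)/\sqrt D$, from which it is recovered by
\begin{equation}
\sqrt D=\frac{L}{b-a},\qquad \mu=v_r-a\sqrt D .
\label{back}
\end{equation}
Putting $z=x-s$ in \e{gh} shows that
\[
g(x)=\int_0^\infty e^{xs-s^2/2}\,ds
\]
is strictly increasing. The ratio
\[
q(x)=\frac{h(x)}{g(x)}
=\frac{\int_{-\infty}^x 2g(y)^2\,e^{-U(y)}\,dy}{\int_{-\infty}^x e^{-U(y)}\,dy}
\]
is a weighted average of $2g^2$ over $(-\infty,x)$. Hence $q<2g^2$, and the
quotient rule gives $q'=(2g^2-q)/g>0$. So $q$ is strictly increasing as well.

\subsection{Uniqueness of $\mu$ and $D$ for the LIF}

Use $u(x)=\int_0^x g$ as the variable of integration, and write $x(u)$ for its
strictly increasing inverse. By \e{mv}, $u(b)=u(a)+\lr{T}$, and therefore
\begin{equation}
\lr{\Delta T^2}=\int_{u(a)}^{u(a)+\lr{T}} q(x(u))\,du,\qquad
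b-a=\int_{u(a)}^{u(a)+\lr{T}}\frac{du}{g(x(u))}.
\label{window}
\end{equation}
Consider parameter pairs with a given rate. Both integrals then run over a
window of the fixed length $\lr{T}$, which moves to the right as $a$ grows. The
first integrand is strictly increasing, so the variance, and with it the CV,
increases strictly with $a$. Thus rate and CV determine $a$. The second integral
then determines $b$, and \e{back} determines $\mu$ and $D$.

The second integrand is strictly decreasing, so $D=L^2/(b-a)^2$ also increases
strictly with $a$. This proves the theorem for the LIF.

\section{Quadratic integrate \& fire neuron}\label{sec:qif}

\subsection{Rate and CV in terms of random intervals for the QIF}

Put $v=D^{1/3}x$ and measure time in units of $D^{-1/3}$
\citep[cf.][]{LinLon03}. This gives \e{unit} with
\[
U(x)=-\frac{x^3}{3}-\beta x,\qquad \beta=\mu D^{-2/3}.
\]
If $M(\beta)$ and $V(\beta)$ are the mean and the variance of the rescaled
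passage time, then
\begin{equation}
r=\frac{D^{1/3}}{M(\beta)},\qquad CV^2=\frac{V(\beta)}{M(\beta)^2}.
\label{scale}
\end{equation}

Give each interval $(z,x)$ of the real line the weight $W(z,x)=e^{U(x)-U(z)}$.
By Eqs.~(\ref{gh}) and (\ref{mv}), the mean is the total weight,
\[
M=\int_{z<x}W(z,x)\,dz\,dx .
\]
Inserting the definition of $g$ into that of $h$, we find for the
variance\footnote{The QIF variance displayed in the arXiv version of
\citet{VilLin09a} lacks the factor 2. A constant factor has no bearing on
uniqueness.}
\begin{align*}
V&=2\int_{\max(z,w)<y<x} e^{U(x)+U(y)-U(z)-U(w)}\,dz\,dx\,dw\,dy\\
 &=\int_{\max(z,w)<\min(x,y)} W(z,x)\,W(w,y)\,dz\,dx\,dw\,dy ,
\end{align*}
because the integrand is symmetric in $x$ and $y$. The condition
$\max(z,w)<\min(x,y)$ says precisely that the intervals $(z,x)$ and $(w,y)$
overlap. Dividing by $M^2$, which is finite by \e{M} below, we conclude that
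{\em $CV^2$ is the probability that two independent random intervals, each with
density $W/M$, overlap.}

To compute this probability, describe an interval by its length $s=x-z>0$ and
its center $c=(x+z)/2$. The Jacobian is one, and
\[
W=e^{-\beta s-s^3/12}\,e^{-sc^2}.
\]
Integrating over $c$ gives the known formula \citep{FriLlo60,BruLat03}
\begin{equation}
M(\beta)=\int_0^\infty\sqrt{\pi/s}\;e^{-\beta s-s^3/12}\,ds ,
\label{M}
\end{equation}
which is finite and strictly decreasing in $\beta$. The length of a random
interval thus has the density
\[
p_\beta(s)=\frac{\sqrt{\pi/s}\;e^{-\beta s-s^3/12}}{M(\beta)},
\]
and, given the length, the center is Gaussian with mean zero and variance
$1/(2s)$.

Two intervals of lengths $s,s'$ overlap exactly when their centers satisfy
$|c-c'|<(s+s')/2$. Given the lengths, $c-c'$ is Gaussian with mean zero and
variance $(s+s')/(2ss')$. The conditional probability of an overlap is therefore
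\[
K(s,s')=\erf\Big(\tfrac12\sqrt{ss'(s+s')}\Big),
\]
and
\begin{equation}
CV^2=\int_0^\infty\!\!\int_0^\infty K(s,s')\,p_\beta(s)\,p_\beta(s')\,ds\,ds' .
\label{cv}
\end{equation}
The kernel $K$ is symmetric, strictly increasing in each argument, and
independent of $\beta$.

\subsection{Uniqueness of $\mu$ and $D$ for the QIF}

Raising $\beta$ shortens the intervals, and shorter intervals overlap less
often. The standard monotone likelihood ratio argument \citep{Leh59} makes this
precise. Let $\beta<\gamma$. The ratio $p_\beta(s)/p_\gamma(s)$ is a constant
times $e^{(\gamma-\beta)s}$, and both densities integrate to one. Hence there is
an $s_0>0$ such that $p_\beta(s)-p_\gamma(s)$ has the sign of $s-s_0$. The
function
\[
\phi(s)=\int_0^\infty K(s,s')\,[p_\beta(s')+p_\gamma(s')]\,ds'
\]
is bounded and strictly increasing. By \e{cv} and the symmetry of $K$,
\begin{align*}
CV^2(\beta)-CV^2(\gamma)
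&=\int_0^\infty\phi(s)\,[p_\beta(s)-p_\gamma(s)]\,ds\\
&=\int_0^\infty[\phi(s)-\phi(s_0)]\,[p_\beta(s)-p_\gamma(s)]\,ds>0,
\end{align*}
since the last two brackets have the same sign and vanish only at $s_0$.

The CV is thus strictly decreasing in $\beta$ on the whole real line, and so it
determines $\beta$. By \e{scale}, the rate then determines the input:
\begin{equation}
D=[r\,M(\beta)]^3,\qquad \mu=\beta\,[r\,M(\beta)]^2 .
\label{inv}
\end{equation}
At a given rate, $D$ and the CV are both strictly decreasing in $\beta$. This
proves the theorem for the QIF, and the proof is complete.

Although it is not needed for uniqueness, \e{cv} also shows which statistics the
QIF attains. Clearly $0<CV<1$, and the CV is continuous in $\beta$. For each
$\ell>0$, the ratio of the $p_\beta$-probabilities of $s>2\ell$ and of $s<\ell$
is at most a constant times $e^{-\beta\ell}$ if $\beta>0$, and at least a
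positive constant times $e^{-\beta\ell}$ if $\beta<0$. So the lengths tend in
probability to $0$ as $\beta\to\infty$ and to $\infty$ as $\beta\to-\infty$, and
the CV tends to $0$ and to $1$, respectively. By \e{inv}, every pair with $r>0$
and $0<CV<1$ comes from exactly one pair $(\mu,D)$.

\section{Conclusions}\label{sec:conc}

We have proved that rate and CV determine the white-noise input of the PIF with
$\mu>0$, of the LIF, and of the QIF with infinite reset and threshold. In each
case the recovery takes at most the inversion of strictly monotonic functions of
one variable. The LIF case is contained in \e{window} and the QIF case in
\e{cv}. The latter formula also proves the monotonicity assumed by
\citet{VilLin09a}, since $\beta=\pm D^{-2/3}$ for $\mu=\pm1$.

Both arguments use special features of the models. In the LIF, the input can be
moved entirely into the endpoints. In the QIF, the center of a random interval
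is Gaussian, with a conditional law that does not depend on $\beta$. We make no
claim for the QIF with finite reset or threshold, nor for the exponential IF
model \citep{FouHan03}, which \citet{VilLin09a} pose as an open case.

\end{document}
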